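# Adaptive Functional Linear Regression over Sparse and Dense Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimality results for the slope in functional linear regression mostly concern hyperrectangles and ellipsoids in the eigenbasis of the covariance operator. On these classes it suffices to retain the leading principal components. This paper treats the whole scale of weighted $\ell_p$ balls, $0<p\le\infty$, with any polynomial lower bound on the eigenvalue spacings, or with none. For $p<2$ the slope is sparse in a basis that must itself be estimated. We show that the minimax rate then has two phase transitions in the spacing exponent, and that two rates with no counterpart for a known basis appear between them. A single estimator, which thresholds empirical principal components in blocks of data-driven position and length, attains the minimax rate throughout, with no logarithmic loss. Between the two transitions we assume independent principal component scores. Elsewhere a fourth moment bound on the scores is enough.

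**Keywords:** Adaptive estimation; Block thresholding; Eigenvalue spacing; Functional principal components; Minimax rate; Phase transition; Sparsity.

**AMS Subject Classification:** Primary 62J05; secondary 62G20, 62R10.

## 1 Introduction

Spectra, growth records and many other measurements are most naturally regarded as curves, and relating such a curve to a scalar outcome is a basic task of functional data analysis; see Ramsay and Silverman (2005). In the functional linear model the data are independent and identically distributed pairs with

$$Y_i=a+\int_0^1X_i(t)b(t)\,dt+Z_i,\qquad i=1,\dots,2n. \tag{1}$$

Here $X_i$ and $b$ belong to $L_2([0,1])$, and $Z_i\sim N(0,\sigma^2)$ is independent of $X_i$. Writing the sample size as $2n$ only simplifies notation. We wish to estimate $b$ under the risk $\mathbb E\|\hat b-b\|^2$ when $a$, $\sigma$ and the law of $X$ are unknown.

Let $\theta_j$ and $\phi_j$ be the eigenvalues and eigenfunctions of the covariance operator of $X$, and let $b_j=\langle b,\phi_j\rangle$. For $\theta_j\asymp j^{-\alpha}$ and $|b_j|\lesssim j^{-\beta}$, Hall and Horowitz (2007) identified the rate $n^{-(2\beta-1)/(\alpha+2\beta)}$. Cai and Zhou (2008) attained it adaptively by a blockwise James–Stein rule, both on these hyperrectangles and on the corresponding ellipsoids; see also Cai, Zhang and Zhou (2018). The theorem of Cai and Zhou requires $2<\alpha<\beta$, spacings $\theta_j-\theta_{j+1}\gtrsim j^{-\alpha-1}$, moments of all orders and a continuity condition on $X$.

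Much more is now known about such classes. Meister (2011) obtained sharp constants on ellipsoids through asymptotic equivalence. Comte and Johannes (2012) proved adaptivity on general ellipsoids in a prespecified basis. Blanchard and Mücke (2018) gave optimal rates under source conditions without spacing assumptions, and Yan and Yao (2026) showed that principal component regression remains optimal on hyperrectangles for discretely observed curves. In all these settings the rate is that of a well-chosen frequency cut-off.

A response may, however, depend on a few components of small variance (Jolliffe, 1982). The usual models for such behavior are weighted $\ell_p$ balls with $p<2$, on which linear methods are suboptimal (Donoho and Johnstone, 1998). For inverse problems with a known operator, Johnstone and Paul (2014) obtained exact adaptive rates on these balls. Hoffmann and Reiss (2008) allowed a noisy operator, with sparsity in a known wavelet basis. Closest to our setting, Silin and Fan (2022) thresholded empirical principal component coefficients and bounded the prediction error, with minimax lower bounds for fixed designs. To our knowledge, the minimax rate for a slope that is sparse in the *unknown population eigenbasis* has not been determined.

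We determine this rate and attain it adaptively. Suppose that $(j^sb_j)$ lies in an $\ell_p$ ball with $p<2$ and that $\theta_j-\theta_{j+1}\gtrsim j^{-\alpha-\gamma}$. There are three regimes.

- If $\gamma<s+\alpha/2$, the rate is that of the sequence model with a known basis.
- If $\gamma\ge s+\alpha/2+1$, sparsity is of no help, and the rate is that of the enclosing ellipsoid.
- In between, two new rates arise. This regime occurs even under the customary spacing $\gamma=1$.

The same estimator is optimal for $p\ge2$. It therefore also gives the conclusion of Cai and Zhou's theorem for all $\alpha>1$ and $\beta>1/2$, under fourth moments and without spacing or continuity conditions.

Like Cai and Zhou (2008), we threshold variance-stabilized principal component coefficients in blocks. Our blocks are selected from the data. This matters because one population coefficient may be spread over many neighboring empirical components, in a number that depends on the unknown spectrum. The selection uses a complexity penalty in the manner of Birgé and Massart (2001), applied level by level as in Johnstone and Paul (2014). Charging a set for its size and its number of connected pieces is an idea from structured sparsity (Huang, Zhang and Metaxas, 2011). The main technical steps are a bound on the spread of $\phi_j$ over the empirical eigenfunctions, valid when $\phi_j$ cannot be estimated consistently, and a lower bound showing that no estimator avoids the cost of this spread.

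Section 2 defines the estimator, Section 3 states the upper and lower bounds, and Section 4 contains the proofs.

## 2 Methodology

We first reduce (1), conditionally on the predictors, to a Gaussian sequence model. The thresholding rule is then defined in that model.

### 2.1 Spectral decomposition

Write the covariance operator as $K=\sum_j\theta_j\phi_j\otimes\phi_j$, where $\theta_1\ge\theta_2\ge\dots>0$ and $\{\phi_j\}$ is an orthonormal basis. The variables $\langle X-\mathbb EX,\phi_j\rangle$ are called the scores. We remove the means by differencing:

$$x_i=\frac{X_{2i}-X_{2i-1}}{\sqrt2},\qquad y_i=\frac{Y_{2i}-Y_{2i-1}}{\sqrt2},\qquad i=1,\dots,n.$$

The errors $y_i-\langle x_i,b\rangle$ are independent $N(0,\sigma^2)$ variables, independent of the design $x_1,\dots,x_n$. Moreover $x_i=\sum_j\theta_j^{1/2}\xi_{ij}\phi_j$, with uncorrelated $\xi_{ij}$ of mean zero and variance one.

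Let

$$\hat K=\frac1n\sum_{i=1}^nx_i\otimes x_i=\sum_j\hat\theta_j\hat\phi_j\otimes\hat\phi_j,\qquad \hat\theta_1\ge\hat\theta_2\ge\dots\ge0,$$

with $\{\hat\phi_j\}$ completed to an orthonormal basis. Put $\check b_j=\langle b,\hat\phi_j\rangle$, and let $\Pi_S$ be the projection onto the span of $\{\hat\phi_j:j\in S\}$. With $\hat m=\#\{j:\hat\theta_j>1/n\}$, define

$$\tilde d_j=\hat\theta_j^{-1/2}\,\frac1n\sum_{i=1}^ny_i\langle x_i,\hat\phi_j\rangle,\qquad j\le\hat m.$$

The vectors $(n\hat\theta_j)^{-1/2}(\langle x_i,\hat\phi_j\rangle)_{i\le n}$ with $\hat\theta_j>0$ are orthonormal in $\mathbb R^n$. Hence

$$\tilde d_j=d_j+\sigma n^{-1/2}\zeta_j,\qquad d_j=\hat\theta_j^{1/2}\check b_j, \tag{2}$$

where, given the design, the $\zeta_j$ are independent standard normal variables.

### 2.2 A thresholding procedure with data-driven blocks

If $\hat m>n/2$, set $\hat b=0$. Otherwise estimate the error variance by

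$$\hat\sigma^2=\frac1{n-\hat m}\Big(\sum_{i=1}^ny_i^2-n\sum_{j\le\hat m}\tilde d_j^2\Big)$$

and proceed as follows.

1. Group the indices into levels $B_\ell=\{j\le\hat m:2^{-\ell}<\hat\theta_j\le2^{1-\ell}\}$, $\ell\in\mathbb Z$. Let $L_\ell=|B_\ell|$.

2. For a nonempty $S\subset B_\ell$, let $r(S)$ be the number of its blocks, that is, its maximal runs of consecutive integers. Set $\mathrm{pen}_\ell(\emptyset)=0$ and
$$\mathrm{pen}_\ell(S)=|S|+r(S)\log\frac{eL_\ell}{r(S)}+\log n.$$
Choose $\hat S_\ell\subset B_\ell$ to maximize
$$\sum_{j\in S}\tilde d_j^2-\frac{40\hat\sigma^2}{n}\,\mathrm{pen}_\ell(S).$$

3. Estimate the slope by
$$\hat b=\sum_\ell\sum_{j\in\hat S_\ell}\hat\theta_j^{-1/2}\tilde d_j\,\hat\phi_j. \tag{3}$$

No parameter of the model enters this construction.

**Remark 1.** For a fixed number of blocks the criterion in Step 2 is additive over indices. Dynamic programming therefore finds $\hat S_\ell$ in $O(L_\ell^2)$ operations. The constant 40 has not been optimized.

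## 3 Theoretical properties

Fix parameters

$$\alpha>1,\qquad 0<p\le\infty,\qquad \beta>\max(1/2,1/p),\qquad 1\le\gamma\le\infty,\qquad M\ge3, \tag{4}$$

and put $s=\beta-1/p>0$. We assume that the slope satisfies

$$\big\|(j^sb_j)_{j\ge1}\big\|_{\ell_p}\le M. \tag{5}$$

The choices $p=\infty$ and $p=2$ give the two classes of Cai and Zhou (2008), namely $|b_j|\le Mj^{-\beta}$ and $\sum_jj^{2\beta-1}b_j^2\le M^2$. For the eigenvalues we assume

$$M^{-1}j^{-\alpha}\le\theta_j\le Mj^{-\alpha},\qquad \theta_j-\theta_{j+1}\ge M^{-1}j^{-\alpha-\gamma}\qquad(j\ge1). \tag{6}$$

When $\gamma=\infty$ the spacing condition is omitted and ties are allowed. Finally, we assume

$$\mathbb E\langle X-\mathbb EX,\phi_j\rangle^4\le M\theta_j^2\quad(j\ge1),\qquad 0<\sigma\le M. \tag{7}$$

Let $\mathcal F=\mathcal F(\alpha,\beta,p,\gamma,M)$ be the set of laws of $(X,Y)$ in (1) for which (5)–(7) hold in some eigenbasis. Let $\mathcal F_{\rm ind}$ be the subclass with independent scores, and $\mathcal F_{\rm G}\subset\mathcal F_{\rm ind}$ the subclass with Gaussian $X$.

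Put $\gamma_0=s+\alpha/2$ and define

$$\rho_0=n^{-\frac{2\beta-1}{\alpha+2\beta}},\qquad \rho_1=\Big(\frac{\log n}n\Big)^{\frac{2s}{\alpha+2s}},\qquad \rho_2=n^{-\frac{4s}{\alpha+2s+2\gamma}},\qquad \rho_4=n^{-\frac{2s}{\alpha+2s+1}}.$$

If $p<2$ and $\gamma_0+1/p<\gamma<\gamma_0+1$, which forces $p>1$, let

$$\rho_3=n^{-1+(\alpha+1)(p-1)/\kappa},\qquad \kappa=1+p\gamma_0-(2-p)\gamma.$$

Otherwise let $\rho_3=0$. The rate $\rho^*$ is given by the following table.

| Case | Parameters | $\rho^*$ |
|---|---|---|
| A | $p\ge2$ | $\rho_0$ |
| B | $p<2,\ \gamma<\gamma_0$ | $\rho_0+\rho_1$ |
| C | $p<2,\ \gamma_0\le\gamma<\gamma_0+1$ | $\rho_0+\rho_1+\rho_2+\rho_3$ |
| D | $p<2,\ \gamma\ge\gamma_0+1$ | $\rho_4$ |

**Theorem 1.** *For every choice of parameters in (4) there is a constant $C$ such that, for all $n\ge2$, the estimator (3) satisfies*

$$\sup_{\mathcal F}\mathbb E\|\hat b-b\|^2\le C\rho^*\quad\text{in Cases A, B and D},\qquad \sup_{\mathcal F_{\rm ind}}\mathbb E\|\hat b-b\|^2\le C\rho^*\quad\text{in Case C}.$$

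These rates cannot be improved, even when the parameters are known and the predictor is Gaussian.

**Theorem 2.** *Assume (4) and $M\ge2^{\alpha+1}$. In all four cases there is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde b}\sup_{\mathcal F_{\rm G}}\mathbb E\|\tilde b-b\|^2\ge c\rho^*,$$

*where the infimum is over all estimators based on the $2n$ observations.*

Thus $\rho^*$ is the minimax rate over $\mathcal F_{\rm G}$ and $\mathcal F_{\rm ind}$ in every case, and over $\mathcal F$ in Cases A, B and D.

**Remark 2.** Case A contains the bounds in Theorems 1 and 2 of Cai and Zhou (2008). Its rate is familiar, and our main contribution lies in Cases B–D. For $p<2$, results for ellipsoids apply through the inclusion $\ell_p\subset\ell_2$, which gives the rate $\rho_4$. In Cases B and C, $\rho^*$ is smaller than $\rho_4$ by a power of $n$. The designs considered by Cai and Zhou have $\gamma=1$ and $\alpha>2$. They fall in Case B for every $p<2$, so no independence is needed for them.

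**Remark 3.** In the sequence model with observations $b_j+(j^\alpha/n)^{1/2}\zeta_j$, the minimax rate over (5) with $p<2$ is $\rho_0+\rho_1$ (Johnstone and Paul, 2014, Theorem 3.1 with $q=p$). The terms $\rho_2$ and $\rho_3$ reflect the unknown basis, and each can dominate.

- For $\alpha=\beta=6/5$ and $p=\gamma=1$, the minimax rate is $\rho_2=n^{-2/9}$. The sequence model has rate $(\log n/n)^{1/4}$.
- For $\alpha=2$, $s=3$, $p=3/2$ and $\gamma=24/5$, the minimax rate is $\rho_3=n^{-31/46}$.

Informally, the data locate $\phi_j$ only within a space of dimension $\min\{j,\max(1,j^{2\gamma}/n)\}$. One large coefficient hidden in such a space produces $\rho_2$. A range of frequencies filled with such spaces produces $\rho_3$.

**Remark 4.** We do not know whether independence can be dropped in Case C. The proof for Case D gives the bound $C\rho_4$ over $\mathcal F$ for all $p<2$ and all $\gamma$.

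## 4 Proofs

We state five lemmas, deduce the theorems from them, and prove the lemmas in Section 4.4. Constants $c,C>0$ depend only on the parameters in (4) and may change between occurrences.

### 4.1 Technical lemmas

Three elementary facts will be used repeatedly. First, (7) gives $\mathbb E\xi_{ij}^4\le(M+3)/2\le M$, so that

$$\mathbb E\langle\phi_k,(\hat K-K)\phi_l\rangle^2\le M\theta_k\theta_l/n. \tag{8}$$

Second, Ky Fan's maximum principle gives, for integers $q\ge0$,

$$\sum_{k>q}\hat\theta_k\le\sum_{k>q}\langle\phi_k,\hat K\phi_k\rangle,\qquad\text{hence}\qquad \mathbb E\sum_{k>q}\hat\theta_k\le C(q+1)^{1-\alpha}. \tag{9}$$

Third, by Hölder's inequality and the monotonicity of $\ell_p$ norms, $\|b\|\le C$ and

$$\sum_{j>m}b_j^2\le Cm^{1-2\beta}\quad(p\ge2,\ m\ge1),\qquad \sum_jj^{2s}b_j^2\le M^2\quad(p\le2). \tag{10}$$

The first lemma compares $\hat b$ with any selection of components based on the design.

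**Lemma 1.** *If $S\subset\{1,\dots,\hat m\}$ is a function of the design, then*

$$\mathbb E\|\hat b-b\|^2\le C\Big\{\mathbb E\|b-\Pi_Sb\|^2+\frac1n\,\mathbb E\sum_\ell2^\ell\,\mathrm{pen}_\ell(S\cap B_\ell)+\frac1n\Big\}.$$

Call $J$ a *window for $j$* if it is a possibly empty set of consecutive integers, determined by the design, with $\hat\theta_k\ge\theta_j/2$ for all $k\in J$. Windows are used only in the analysis and may depend on the true law. Put $m_0=n^{1/(\alpha+2\beta)}$.

**Lemma 2.** *Let $m_0\le m\le N=(n/(4M))^{1/\alpha}$. Let $A$ be a nonrandom set of integers in $(m,N]$, and let $J_j$ be a window for each $j\in A$. With $f_j=\phi_j-\Pi_{J_j}\phi_j$,*

$$\mathbb E\|\hat b-b\|^2\le C\Big\{\frac{m^{\alpha+1}}n+\sum_{j>m,\,j\notin A}b_j^2+\sum_{j\in A}\frac{j^\alpha}n\Big(\mathbb E|J_j|+\log\frac{ej}m\Big)+\mathbb E\Big\|\sum_{j\in A}b_jf_j\Big\|^2\Big\}.$$

The next two lemmas supply windows. Lemma 3 is a relative perturbation bound of the kind developed by Mas and Ruymgaart (2015) and Jirak and Wahl (2020).

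**Lemma 3.** *If $\gamma<\infty$, every $j$ has a window $J$ with $|J|\le1$ and*

$$\mathbb E\|\phi_j-\Pi_J\phi_j\|^2\le Cn^{-1}j^{2\gamma}\log^2(ej).$$

This bound is uninformative once $j^{2\gamma}>n$. Longer windows cover that range.

**Lemma 4.** *Suppose that $\gamma<\infty$ and that the scores are independent. There is a constant $\Lambda\ge1$ with the following property. If*

$$\max(j^{-\gamma},\Lambda j^\gamma/n)\le\eta\le1/4,$$

*then for some nonrandom $\lambda\in[3/4,5/4]$ the window $J=\{k:|\hat\theta_k/\theta_j-\lambda|\le\eta\}$ satisfies*

$$\mathbb E|J|\le Cj^\gamma\eta,\qquad \mathbb E\|\phi_j-\Pi_J\phi_j\|^2\le\frac{Cj^\gamma}{n\eta}.$$

The proof uses the leave-one-out resolvent method of Silverstein and Bai (1995). The decay $1/\eta$ agrees with the Cauchy-shaped eigenvector overlaps known in random matrix theory; see Ledoit and Péché (2011) and Benigni (2020), and Knowles and Yin (2017) for local laws. Here we need a bound in expectation for a trace-class operator, free of logarithmic factors.

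The last lemma yields all the lower bounds except $\rho_1$. Rotations of the eigenbasis have been used for lower bounds in principal component analysis, for example by Wahl (2022). In our construction the slope rotates with the basis.

**Lemma 5.** *Let $\gamma<\infty$ and $M\ge2^{\alpha+1}$. If $k,w,m$ are positive integers with $kw\le m$ and $w\le\max(1,m^{2\gamma}/n)$, then*

$$\inf_{\tilde b}\sup_{\mathcal F_{\rm G}}\mathbb E\|\tilde b-b\|^2\ge c\min\Big\{\frac{kwm^\alpha}n,\ k^{1-2/p}m^{-2s}\Big\}.$$

### 4.2 Proof of Theorem 1

Lemma 1 with $S=\emptyset$ shows that the risk is bounded, so we may assume that $n$ is large. Put

$$m_1=(n/\log n)^{1/(\alpha+2s)},\qquad m_2=n^{1/(\gamma+\gamma_0)},\qquad m_4=n^{1/(\alpha+2s+1)}.$$

Then

$$\rho_0=m_0^{\alpha+1}/n=m_0^{1-2\beta},\qquad \rho_1=m_1^{-2s},\qquad \rho_2=m_2^{-2s},\qquad \rho_4=m_4^{\alpha+1}/n=m_4^{-2s}.$$

**Cases A and D.** Apply Lemma 2 with $A=\emptyset$, taking $m=m_0$ in Case A and $m=m_4\ge m_0$ in Case D. The claims follow from (10).

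**Case B.** For $x\ge m_0$ define $t_x>0$ by $t_x^2=n^{-1}x^\alpha\log(ex/m_0)$. We first show that, for every $p<2$,

$$\sum_{j>m_0}\min(b_j^2,t_j^2)\le C(\rho_0+\rho_1). \tag{11}$$

By (10), the indices $j>m_1$ contribute at most $M^2\rho_1$. Since $\min(b_j^2,t_j^2)\le|b_j|^pt_j^{2-p}$, the others contribute at most $M^p\sup_{m_0\le x\le m_1}F(x)$, where $F(x)=x^{-sp}t_x^{2-p}$. The function $F$ is proportional to a power of $x$ times $\log^{1-p/2}(ex/m_0)$. If the exponent of $x$ is negative, then $F(x)\le CF(m_0)=C\rho_0$. Otherwise $F(x)\le F(m_1)\le C\rho_1$. This proves (11).

Take $m=m_0$, $A=\{j>m_0:|b_j|>t_j\}$ and the windows of Lemma 3. Each $j\in A$ satisfies $j^{\alpha+2s}\le M^2n$, so $j\le N$ for large $n$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big\|\sum_{j\in A}b_jf_j\Big\|^2\le C\Big(\sum_{j\in A}\frac{j^\alpha}n\Big)\sum_{j\in A}b_j^2j^{2\gamma-\alpha}\log^2(ej)\le C\sum_{j\in A}t_j^2.$$

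The last step uses $2\gamma-\alpha<2s$ and (10). Lemma 2 now bounds the risk by $C\{\rho_0+\sum_{j>m_0}\min(b_j^2,t_j^2)\}$, and (11) completes this case.

**Case C.** Let $v_x=x^{\gamma+\alpha/2}/n$. For some $m\in[m_0,m_4]$ to be chosen, set

$$A=\{j>m:|b_j|>\max(t_j,\Lambda v_j)\},\qquad \eta_j=\max(j^{-\gamma},|b_j|j^{-\alpha/2}).$$

As before, $A\subset(m,N]$. For $j\in A$ we have $\eta_j\ge\Lambda j^\gamma/n$. Also $\eta_j\le1/4$ for large $n$, because $j>m_0$. Lemma 4 therefore gives windows with

$$\frac{j^\alpha}n\mathbb E|J_j|\le C\Big(\frac{j^\alpha}n+|b_j|v_j\Big),\qquad b_j^2\,\mathbb E\|f_j\|^2\le C|b_j|v_j. \tag{12}$$

The $f_j$ are orthogonal in expectation. Indeed, the windows are defined by nonrandom spectral intervals, so for $j\ne l$ we have $\langle f_j,f_l\rangle=\langle\phi_j,g(\hat K)\phi_l\rangle$ with a nonrandom bounded function $g$. The $\xi_{ik}$ are independent, and differencing has made them symmetric. The reflection that sends $\phi_j$ to $-\phi_j$ and fixes the other $\phi_k$ thus preserves the law of the design. It reverses the sign of $\langle\phi_j,g(\hat K)\phi_l\rangle$, whence $\mathbb E\langle f_j,f_l\rangle=0$.

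If $j>m$ and $j\notin A$, then $b_j^2\le\min(b_j^2,t_j^2)+\Lambda\min(b_j^2,|b_j|v_j)$. Combining Lemma 2, (11) and (12), we obtain

$$\mathbb E\|\hat b-b\|^2\le C\Big\{\frac{m^{\alpha+1}}n+\rho_0+\rho_1+\sum_{j>m}\min(b_j^2,|b_j|v_j)\Big\}. \tag{13}$$

The indices $j>m_2$ contribute at most $M^2\rho_2$ to the last sum. For the remaining indices, note that $v_{m_2}=m_2^{-s}$.

If $p\le1$, take $m=m_0$. We have $\sum_jj^s|b_j|\le M$, and $x^{-s}v_x$ is increasing because $\gamma\ge\gamma_0$. Hence $\sum_{j\le m_2}|b_j|v_j\le M\rho_2$, and the claim follows.

If $1<p<2$, use $\min(b_j^2,|b_j|v_j)\le|b_j|^pv_j^{2-p}$. The function $x^{-sp}v_x^{2-p}$ is monotone, so

$$\sum_{m<j\le m_2}\min(b_j^2,|b_j|v_j)\le M^p\big(m^{-sp}v_m^{2-p}+\rho_2\big).$$

Since $\gamma<\gamma_0+1$, we have $\kappa=1+p\gamma_0-(2-p)\gamma>(p-1)(2\gamma_0+1)$. Thus $m_3=n^{(p-1)/\kappa}\le m_4$. Direct calculation gives

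$$\frac{m^{-sp}v_m^{2-p}}{m^{\alpha+1}/n}=\Big(\frac{m_3}m\Big)^\kappa, \tag{14}$$

and shows that $m_3>m_0$ exactly when $\gamma>\gamma_0+1/p$. In that case $\rho_3=m_3^{\alpha+1}/n$. Taking $m=\max(m_0,m_3)$ in (13) gives the bound $C(\rho_0+\rho_1+\rho_2+\rho_3)$. ∎

### 4.3 Proof of Theorem 2

The classes increase with $\gamma$, and it suffices to treat each term of $\rho^*$ separately.

*The term $\rho_0$.* Apply Lemma 5 with $\gamma=1$, $w=1$ and $k=m=\lceil m_0\rceil$.

*The term $\rho_1$.* Let $X$ be centered Gaussian with $\theta_j=j^{-\alpha}$, and let $a=0$ and $\sigma=1$. Condition (6) holds because $j^{-\alpha}-(j+1)^{-\alpha}\ge j^{-\alpha-1}/2$. With $m=\lceil m_1\rceil$ and a small constant $c_1>0$, consider the slopes $c_1m^{-s}\phi_l$, $m<l\le2m$. They satisfy (5), and their pairwise squared distances are $2c_1^2m^{-2s}$. The pairwise Kullback–Leibler divergences of the samples are at most

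$$2nc_1^2m^{-\alpha-2s}\le2c_1^2\log n\le\tfrac14\log m.$$

Fano's inequality gives the bound $c\rho_1$.

*The terms $\rho_2$ and $\rho_4$.* For $\gamma_0\le\gamma\le\gamma_0+1$ we have $m_2^{2\gamma}/n=m_2^{\gamma-\gamma_0}\in[1,m_2]$. Apply Lemma 5 with $m=\lceil m_2\rceil$, $k=1$ and $w=\lfloor m_2^{2\gamma}/n\rfloor$. Both terms in the minimum are of order $\rho_2$. At $\gamma=\gamma_0+1$ we have $\rho_2=\rho_4$, so monotonicity in $\gamma$ settles Case D.

*The term $\rho_3$.* Let $\gamma_0+1/p<\gamma<\gamma_0+1$ and $w_*=m_3^{2\gamma}/n$. Since $m_0\le m_3\le m_4$ and $\alpha+2\beta<2\gamma<\alpha+2s+2$, we have $1\le w_*\le m_3$. Take $m=\lceil m_3\rceil$, $w=\lfloor w_*\rfloor$ and $k=\lfloor m/w\rfloor$. Then $wm^\alpha/n\asymp v_m^2$ and $kv_m^2\asymp\rho_3$. By (14), $m^{-sp}\asymp kv_m^p$, so that $k^{1-2/p}m^{-2s}\asymp kv_m^2$. Both terms in Lemma 5 are therefore of order $\rho_3$. ∎

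### 4.4 Proofs of the lemmas

#### 4.4.1 Proof of Lemma 1

Let $q=\lfloor n/4\rfloor$. If $\hat m>n/2$, then (9) gives $\sum_{k>q}\langle\phi_k,\hat K\phi_k\rangle\ge1/4$. This sum has mean at most $1/8$ for large $n$, and variance at most $M(\sum_k\theta_k)^2/n$. Hence $\mathbb P(\hat m>n/2)\le C/n$, and this event contributes at most $C/n$ to the risk.

Now condition on a design with $\hat m\le n/2$, and write $\mathbb E_x$ and $\mathbb P_x$ for conditional expectation and probability. The variable $(n-\hat m)\hat\sigma^2/\sigma^2$ is independent of $(\zeta_j)_{j\le\hat m}$. It is noncentral chi-squared, with $n-\hat m$ degrees of freedom and noncentrality $n\sigma^{-2}\sum_{j>\hat m}\hat\theta_j\check b_j^2\le\|b\|^2/\sigma^2$. As it is stochastically larger than the central variable,

$$\mathbb E_x\hat\sigma^2\le C,\qquad \mathbb P_x(\hat\sigma^2<\sigma^2/2)\le e^{-cn}. \tag{15}$$

Fix a nonempty level and drop the index $\ell$. Write $T=S\cap B$, and let a set used as a subscript denote restriction of a vector. The definition of $\hat S$ implies

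$$\|\tilde d_{T\setminus\hat S}\|^2\le\|\tilde d_{\hat S\setminus T}\|^2+\frac{40\hat\sigma^2}n\{\mathrm{pen}(T)-\mathrm{pen}(\hat S)\}.$$

By (2),

$$\|d_{T\setminus\hat S}\|^2\le2\|\tilde d_{T\setminus\hat S}\|^2+\frac{2\sigma^2}n\|\zeta_T\|^2,\qquad \|\tilde d_{\hat S\setminus T}\|^2\le2\|d_{B\setminus T}\|^2+\frac{2\sigma^2}n\|\zeta_{\hat S}\|^2.$$

The loss in estimating $d_B$ is $\|d_{B\setminus\hat S}\|^2+\sigma^2\|\zeta_{\hat S}\|^2/n$. By the three inequalities above, it is at most

$$5\|d_{B\setminus T}\|^2+\frac{2\sigma^2\|\zeta_T\|^2+80\hat\sigma^2\mathrm{pen}(T)}n+\frac{5\sigma^2\|\zeta_{\hat S}\|^2-80\hat\sigma^2\mathrm{pen}(\hat S)}n. \tag{16}$$

A set is determined by the left and right endpoints of its blocks. Hence at most $\binom Lr^2\le(eL/r)^{2r}$ subsets of $B$ have $r$ blocks. Using $t_+\le4e^{t/4}$ and $\mathbb E_xe^{\|\zeta_U\|^2/4}=2^{|U|/2}$, we find

$$\sum_{\emptyset\ne U\subset B}\mathbb E_x\big(\|\zeta_U\|^2-8\,\mathrm{pen}(U)\big)_+\le4\sum_{U\ne\emptyset}2^{|U|/2}e^{-2\,\mathrm{pen}(U)}\le\frac4{n^2}\sum_{r\ge1}e^{-r}.$$

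This controls the last term of (16) on $\{\hat\sigma^2\ge\sigma^2/2\}$. On the complement, bound that term by $5\sigma^2\|\zeta_B\|^2/n$ and use independence and (15). The conditional mean of (16) is therefore at most

$$5\|d_{B\setminus T}\|^2+Cn^{-1}\mathrm{pen}(T)+Cn^{-3}.$$

On $B_\ell$ we have $\hat\theta_j^{-1}\le2^\ell$ and $2^\ell d_j^2\le2\check b_j^2$. The sum of $2^\ell$ over nonempty levels is at most $4n$. Multiply the last display by $2^\ell$, sum over levels, add $\sum_{j>\hat m}\check b_j^2$, and take expectations. ∎

#### 4.4.2 Proof of Lemma 2

Apply Lemma 1 to

$$S=S_0\cup\bigcup_{j\in A}J_j,\qquad S_0=\{k:\hat\theta_k\ge m^{-\alpha}/(2M)\}.$$

The choice of $N$ ensures that $S\subset\{1,\dots,\hat m\}$.

*Approximation error.* If $j\le m$ and $k\notin S$, then $\hat\theta_k\le\theta_j/2$. Since $(\hat K-\theta_j)\phi_j=(\hat K-K)\phi_j$, (8) gives

$$\mathbb E\|(I-\Pi_S)\phi_j\|^2\le4\theta_j^{-2}\,\mathbb E\|(\hat K-K)\phi_j\|^2\le Cj^\alpha/n.$$

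By the Cauchy–Schwarz inequality,

$$\mathbb E\Big\|(I-\Pi_S)\sum_{j\le m}b_j\phi_j\Big\|^2\le C\|b\|^2m^{\alpha+1}/n.$$

For $j\in A$ we have $(I-\Pi_S)\phi_j=(I-\Pi_S)f_j$. As $I-\Pi_S$ is a contraction,

$$\mathbb E\|b-\Pi_Sb\|^2\le C\frac{m^{\alpha+1}}n+3\,\mathbb E\Big\|\sum_{j\in A}b_jf_j\Big\|^2+3\sum_{j>m,\,j\notin A}b_j^2.$$

*Penalty.* Put $k_\ell=2^{\ell/\alpha}$. For every integer $q\ge0$ we have $L_\ell\le q+2^\ell\sum_{k>q}\hat\theta_k$. Taking $q=\lfloor k_\ell\rfloor$ in (9) yields $\mathbb EL_\ell\le Ck_\ell$. Also, $\log(ex)\le x$ implies

$$r\log(eL/r)\le ru+Le^{-u}\qquad(r,L>0,\ u\ge0). \tag{17}$$

On levels with $2^\ell\le4Mm^\alpha$, use $\mathrm{pen}_\ell\le2L_\ell+\log n$. These levels contribute at most $Cm^\alpha(m+\log n)\le Cm^{\alpha+1}$ to $\mathbb E\sum_\ell2^\ell\mathrm{pen}_\ell(S\cap B_\ell)$.

The remaining levels do not meet $S_0$ and have $k_\ell>m$. Let $u_\ell=(\alpha+2)\log(k_\ell/m)$, and let $r_\ell$ be the number of $j\in A$ for which $J_j$ meets $B_\ell$. Then $S\cap B_\ell$ has at most $r_\ell$ blocks. Since $m\ge m_0$, (17) with $r=1$ gives

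$$\log n\le C\log(ek_\ell)\le C(u_\ell+k_\ell e^{-u_\ell}).$$

A second use of (17) gives

$$\mathrm{pen}_\ell(S\cap B_\ell)\le|S\cap B_\ell|+Cr_\ell u_\ell+C(L_\ell+k_\ell)e^{-u_\ell}. \tag{18}$$

After multiplication by $2^\ell$ and summation, the last term has mean at most

$$C\sum_{k_\ell>m}k_\ell^{\alpha+1}(m/k_\ell)^{\alpha+2}\le Cm^{\alpha+1}.$$

If $J_j$ meets $B_\ell$, then $2^\ell\le4Mj^\alpha$, and so $u_\ell\le C\log(ej/m)$. The first two terms of (18) therefore contribute at most $C\sum_{j\in A}j^\alpha\{\mathbb E|J_j|+\log(ej/m)\}$. ∎

#### 4.4.3 Proof of Lemma 3

In this proof and the next, fix $j$ and put $D=j^\gamma\ge j$. Divide $K$ and $\hat K$ by $\theta_j$, keeping the same symbols, and write $\mu_k=\theta_k/\theta_j$ and $\hat\mu_k=\hat\theta_k/\theta_j$. If $\mu_k\ge1/4$, then $k\le Cj$. Hence (6) gives, for some constant $c_0\in(0,1/2]$,

$$\mu_k-\mu_{k+1}\ge c_0/D\quad\text{whenever }\mu_k\ge1/4,\qquad \sum_k\min(\mu_k,1)\le CD. \tag{19}$$

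Let $g=c_0/D$, so that $|\mu_k-1|\ge g$ for $k\ne j$. Define an operator $H$ by $H\phi_k=H_k\phi_k$, where $H_k=\max(|\mu_k-1|,g)$. Put

$$\Delta=H^{-1/2}(\hat K-K)H^{-1/2},\qquad \delta=\|\Delta\|_{\rm HS}.$$

By (19), the terms of $\sum_k\mu_k/H_k$ with $\mu_k\notin[1/4,4]$ add up to at most $CD$, and the others to at most $CD\log(eD)$. Thus (8) gives

$$\mathbb E\delta^2\le\frac Mn\Big(\sum_k\frac{\mu_k}{H_k}\Big)^2\le\frac{CD^2\log^2(ej)}n.$$

On the circle $|z-1|=g/2$, the operator $U=H(K-z)^{-1}$ has norm at most 2, and $\hat K-z=H^{1/2}(U^{-1}+\Delta)H^{1/2}$. If $\delta\le1/8$, a Neumann series shows that $\hat K-z$ is invertible and that

$$\|(\hat K-z)^{-1}-(K-z)^{-1}\|\le\frac1g\cdot\frac{4\delta}{1-2\delta}\le\frac{8\delta}g.$$

Integration around the circle shows that the spectral projection of $\hat K$ for its interior is within $4\delta<1$ of $\phi_j\otimes\phi_j$ in operator norm. It therefore has rank one. Let $J$ consist of the corresponding index when $\delta\le1/8$, and let $J=\emptyset$ otherwise. In both cases $J$ is a window and $\|\phi_j-\Pi_J\phi_j\|\le8\delta$. ∎

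#### 4.4.4 Proof of Lemma 4

Put $\epsilon=D/(n\eta)$. The assumptions on $\eta$ give

$$\frac1{n\eta^2}\le\epsilon\le\frac1\Lambda. \tag{20}$$

The constants $C$ below do not depend on $\Lambda$, which will be taken large.

The vectors $\xi_k=(\xi_{1k},\dots,\xi_{nk})^\top$ are independent, and each has independent entries. The Gram matrix $W=n^{-1}\sum_k\mu_k\xi_k\xi_k^\top$ has eigenvalues $\hat\mu_1,\dots,\hat\mu_n$. For $z=\lambda+\mathrm i\eta$, with $\lambda\in[3/4,5/4]$ arbitrary for now, define

$$Q=(W-z)^{-1},\qquad Q_k=\big(W-n^{-1}\mu_k\xi_k\xi_k^\top-z\big)^{-1},$$

$$h=n^{-1}\operatorname{tr}Q,\qquad h_k=n^{-1}\xi_k^\top Q_k\xi_k,\qquad \bar h=\mathbb Eh,\qquad u=\operatorname{Im}\bar h,\qquad T=1+zh.$$

Note that $3/4\le|z|\le4/3$ and that $Q_k$ is independent of $\xi_k$. The Sherman–Morrison formula and the identity $\|Q_k\xi_k\|^2=n\operatorname{Im}h_k/\eta$ give

$$|\operatorname{tr}Q-\operatorname{tr}Q_k|\le\frac{\operatorname{Im}h_k}{\eta\,|h_k+1/\mu_k|}\le\frac1\eta,\qquad nT=\sum_{i=1}^n\frac{\hat\mu_i}{\hat\mu_i-z}=\sum_k\frac{\mu_kh_k}{1+\mu_kh_k}. \tag{21}$$

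Since $\operatorname{Im}\{z/(t-z)\}\ge0$ for $t\ge0$, we also have

$$\operatorname{Im}(zh_k)\ge0,\qquad\text{hence}\qquad |1+\mu_kh_k|\ge\eta/|z|. \tag{22}$$

*Step 1: preliminary bounds.* For $t\ge0$ we have $|t/(t-z)|\le C\min(t,1)/\eta$. By (9) with $q=j$, $\mathbb E\sum_i\min(\hat\mu_i,1)\le Cj$. Thus $\mathbb E|T|\le C\epsilon\le1/8$ for large $\Lambda$, and so $1/2\le|\bar h|\le2$.

Next, $\operatorname{Im}h=\eta n^{-1}\sum_{i\le n}|\hat\mu_i-z|^{-2}\ge\eta|h|^2$. Together with (20) and (21), this gives

$$u\ge\frac\eta4,\qquad |\mathbb Eh_k-\bar h|\le\frac1{n\eta}\le4u,\qquad \mathbb E\operatorname{Im}h_k\le5u. \tag{23}$$

Let $\delta_k=|\bar h+1/\mu_k|$. We claim that

$$\sum_k(1+1/\mu_k)\,\delta_k^{-2}\le CD/u. \tag{24}$$

If $\mu_k>4$ then $\delta_k\ge1/4$, and if $\mu_k<1/4$ then $\delta_k\ge1/(2\mu_k)$. By (19) these indices contribute at most $CD$, which suffices because $u\le2$. For the other indices, the numbers $1/\mu_k$ are $c/D$-separated and $\delta_k^2=(\operatorname{Re}\bar h+1/\mu_k)^2+u^2$. Their contribution is at most $C(u^{-2}+D/u)$. Since $u\ge1/(4D)$, (24) follows.

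*Step 2: fluctuations.* Let $V=\sup_k\mathbb E|h_k-\bar h|^2$, which is finite because $|h_k|\le\|\xi_k\|^2/(n\eta)$. Given $Q_k$, the variable $h_k$ has mean $n^{-1}\operatorname{tr}Q_k$ and variance at most

$$Mn^{-2}\|Q_k\|_{\rm HS}^2=M(n^2\eta)^{-1}\operatorname{Im}\operatorname{tr}Q_k.$$

Hence (21) and (23) imply

$$V\le\frac{Cu}{n\eta}+3\,\mathbb E|h-\bar h|^2. \tag{25}$$

Let $\Omega_k=\{|h_k-\bar h|\le\delta_k/2\}$. Then $\mathbb P(\Omega_k^c)\le4V/\delta_k^2$, and $|h_k+1/\mu_k|\ge\delta_k/2$ on $\Omega_k$. Using the first bound of (21) on $\Omega_k$ and the bound $1/\eta$ on $\Omega_k^c$, we get

$$\mathbb E|\operatorname{tr}Q-\operatorname{tr}Q_k|^2\le\frac{C(u^2+V)}{\eta^2\delta_k^2}.$$

The Efron–Stein inequality applies to the bounded function $h$ of the independent sequence $(\xi_k)$, by martingale convergence. Since $Q_k$ does not depend on $\xi_k$, it gives, with (20), (23) and (24),

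$$\mathbb E|h-\bar h|^2\le\frac1{n^2}\sum_k\mathbb E|\operatorname{tr}Q-\operatorname{tr}Q_k|^2\le\frac{CD(u^2+V)}{n^2\eta^2u}\le C\epsilon\,\frac u{n\eta}+C\epsilon^2V.$$

For large $\Lambda$ the last term can be absorbed into the left side of (25). Therefore

$$V\le Cu/(n\eta). \tag{26}$$

*Step 3: the size of the window.* By (21),

$$n\operatorname{Im}T=\sum_{i=1}^n\frac{\eta\hat\mu_i}{|\hat\mu_i-z|^2}=\sum_k\frac{\operatorname{Im}h_k}{\mu_k|h_k+1/\mu_k|^2}.$$

The $k$th term on the right equals $-\operatorname{Im}\{1/(1+\mu_kh_k)\}$, so it is at most $|z|/\eta$ by (22). Splitting its expectation according to $\Omega_k$ gives

$$n\,\mathbb E\operatorname{Im}T\le C\sum_k\Big(\frac u{\mu_k\delta_k^2}+\frac V{\eta\delta_k^2}\Big)\le CD. \tag{27}$$

Here we used (23), (24) and the bound $V/\eta\le Cu$, which follows from (20) and (26). Each index in $J$ contributes at least $1/(4\eta)$ to the sum over $i$. Hence $\mathbb E|J|\le CD\eta$ for every $\lambda\in[3/4,5/4]$.

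Since $\bar h=(\mathbb ET-1)/z$, (27) also gives $u\le C(D/n+\eta)\le C\eta$. Thus (26) becomes

$$V\le C/n. \tag{28}$$

*Step 4: the mass outside the window.* Let $G=\langle\phi_j,(\hat K-z)^{-1}\phi_j\rangle$. Write $\hat K=\mathsf X^*\mathsf X$ and $W=\mathsf X\mathsf X^*$, where $\mathsf X\phi_k=(\mu_k/n)^{1/2}\xi_k$. Then $I+z(\hat K-z)^{-1}=\mathsf X^*Q\mathsf X$. As $\mu_j=1$, it follows that $1+zG=n^{-1}\xi_j^\top Q\xi_j=h_j/(1+h_j)$. Equivalently,

$$G=-\frac1{R+\mathrm i(\eta+\Gamma)},\qquad R=\lambda+\operatorname{Re}(zh_j),\qquad \Gamma=\operatorname{Im}(zh_j)\ge0.$$

We have $\mathbb E(zh_j)=\mathbb ET-1+z(\mathbb Eh_j-\bar h)$, and the last term has modulus at most $2/(n\eta)\le2D/n=2\epsilon\eta$. Hence, for large $\Lambda$,

$$|\mathbb ER-(\lambda-1)|\le1/4,\qquad \mathbb E\Gamma\le CD/n.$$

The map $\lambda\mapsto\mathbb ER$ is continuous, so it vanishes at some $\lambda\in[3/4,5/4]$. Fix this value. Then $\mathbb ER^2\le|z|^2V\le C/n$ by (28).

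The indicator of $\{|t-\lambda|>\eta\}$ is at most $2(t-\lambda)^2/|t-z|^2$. By the spectral theorem,

$$\|\phi_j-\Pi_J\phi_j\|^2\le2(1-\eta\operatorname{Im}G)=2\,\frac{R^2+\Gamma(\eta+\Gamma)}{R^2+(\eta+\Gamma)^2}\le\frac{2R^2}{\eta^2}+\frac{2\Gamma}\eta.$$

The expectation of the right side is at most $C/(n\eta^2)+C\epsilon\le C\epsilon$. ∎

#### 4.4.5 Proof of Lemma 5

*Construction.* Set

$$\theta_j=(2m)^{-\alpha}+\tfrac14(2m-j)m^{-\alpha-\gamma}\quad(m<j\le2m),\qquad \theta_j=j^{-\alpha}\quad\text{otherwise}.$$

For $m<j\le2m$ we have $(2m)^{-\alpha}\le\theta_j\le\frac34m^{-\alpha}$. It follows that $2^{-\alpha}\le j^\alpha\theta_j\le2^\alpha$ and $\theta_j-\theta_{j+1}\ge j^{-\alpha-\gamma}/4$ for all $j$. Thus (6) holds.

Fix an orthonormal basis $\{\psi_j\}$ and let $K_0=\sum_j\theta_j\psi_j\otimes\psi_j$. Choose disjoint groups $G_1,\dots,G_k$, each of $w$ consecutive integers in $(m,2m]$, and let $G$ be their union. On the span of $\{\psi_l:l\in G_i\}$, let $U$ be the hyperplane reflection that sends $\psi_{\min G_i}$ to $w^{-1/2}\sum_{l\in G_i}\psi_l$. Let $U$ fix all $\psi_l$ with $l\notin G$. If $w=1$, take $U=I$. Put $K_1=UK_0U^*$.

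For $\omega\in\{-1,1\}^G$, let $O_\omega$ multiply $\psi_l$ by $\omega_l$ for $l\in G$ and fix the other basis elements. Let $P_\omega$ be the law of the sample with $a=0$, $\sigma=1$, $X\sim N(0,K_\omega)$ and slope $b_\omega$, where

$$K_\omega=O_\omega K_1O_\omega,\qquad b_\omega=\frac\tau{\sqrt w}\sum_{l\in G}\omega_l\psi_l,\qquad \tau^2=\min\Big\{\frac{wm^\alpha}n,\ k^{-2/p}(2m)^{-2s}\Big\}.$$

In the eigenbasis $\{O_\omega U\psi_j\}$ of $K_\omega$, the slope has exactly $k$ nonzero coefficients. Each equals $\tau$ and has index at most $2m$. Hence (5) holds, and all these models belong to $\mathcal F_{\rm G}$.

*Divergences.* Let $\omega^l$ be $\omega$ with its $l$th sign reversed. For positive definite matrices $A$ and $B$, the sum of the two Kullback–Leibler divergences between $N(0,A)$ and $N(0,B)$ equals

$$\tfrac12\operatorname{tr}\{A^{-1}(B-A)B^{-1}(B-A)\}\le\tfrac12\|A^{-1}\|\,\|B^{-1}\|\,\|A-B\|_{\rm HS}^2.$$

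The operators $K_\omega$ and $K_{\omega^l}$ differ only on the span of one group. This span is invariant for both, and their eigenvalues there are at least $(2m)^{-\alpha}$. Moreover,

$$\|K_\omega-K_{\omega^l}\|_{\rm HS}^2=8q_l,\qquad q_l=\sum_{l'\ne l}\langle\psi_l,K_1\psi_{l'}\rangle^2.$$

The conditional law of one response adds $2\tau^2w^{-1}\langle\psi_l,K_\omega\psi_l\rangle\le2/n$ to the divergence. Therefore

$$\mathrm{KL}(P_\omega,P_{\omega^l})\le4+Cnm^{2\alpha}q_l. \tag{29}$$

If $w=1$, every $q_l$ vanishes. Otherwise consider $K_1-K_0$ on the span of one group. It has rank at most two, because $U$ is a reflection there. Its norm is at most the range of the eigenvalues in the group, which is at most $wm^{-\alpha-\gamma}$. Since $K_0$ is diagonal,

$$\sum_{l\in G_i}q_l\le2w^2m^{-2\alpha-2\gamma}.$$

The average of $nm^{2\alpha}q_l$ over $l\in G$ is thus at most $2nwm^{-2\gamma}\le2$. In both cases the right side of (29) has average at most $C$.

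*Conclusion.* We use Assouad's argument with the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). A wrong sign in coordinate $l$ costs at least $\tau^2/w$. Averaging over uniformly distributed $\omega$ and applying Jensen's inequality, we obtain for every estimator $\tilde b$

$$\max_\omega\mathbb E_\omega\|\tilde b-b_\omega\|^2\ge\frac{\tau^2}{4w}\sum_{l\in G}\exp(-4-Cnm^{2\alpha}q_l)\ge c\,k\tau^2.$$

This is the asserted bound. ∎
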